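# Weak Differentiability of Countable Products of Measures: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidergott and Leahu proved that a finite product of weakly differentiable probability measures is weakly differentiable. We determine exactly when this holds for a countable product. The factors live on Polish spaces, their weights are at least one, and the product of the weights is assumed integrable. For derivatives of every order, we obtain necessary and sufficient conditions in the form of explicit series over the factors. There are three different criteria: one for jointly continuous cost functions, one for the tensor product of arbitrary Banach bases, and one for the norm topology. In each case the Leibniz formula holds as a norm limit. We also characterize weak analyticity of the product and compute its radius of convergence. The results are applied to a ruin problem with infinite horizon.

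*Key words:* weak derivatives; infinite product measures; Taylor series; Orlicz norms

*MSC subject classification:* Primary: 60A10; secondary: 28A15, 28A35

## 1. Introduction

Discounted costs and probabilities of eventual ruin depend on a whole sequence of random inputs. If the inputs $X_i$ are independent, with laws $\mu_{i,\theta}$ depending on a real parameter, such a quantity has the form

$$J_g(\theta)=\mathbb E_\theta[g(X_1,X_2,\dots)]=\int g\,d\Pi_\theta,\qquad \Pi_\theta=\prod_{i\ge1}\mu_{i,\theta}.\tag{1}$$

Sensitivity analysis asks for the derivatives of $J_g$. Weak differentiation, due to Pflug [11] and extended by Heidergott and Vázquez-Abad [7], provides them for a whole class of cost functions at once.

For finitely many inputs, Heidergott and Leahu [6, Theorems 6.1–6.3 and 7.4] showed that weak differentiability and weak analyticity pass from the factors to the product. For infinitely many inputs this can fail. With identical factors, distinct laws even have singular products (Kakutani [8]).

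Two lines of earlier work are close to this problem. The first concerns translations of product measures on $\mathbb R^\infty$; see Yamasaki and Hora [13], Shimomura [12], and Bogachev [3]. In particular, Shimomura showed that the differentiable shifts of a product of identical factors form an Orlicz sequence space. The second concerns the total variation distance between two products, which Avital et al. [1] recently determined up to universal constants. For unit weights, their formula decides whether $\Pi_\theta$ is Lipschitz at a point. It does not address convergence of difference quotients, or higher derivatives, which are signed measures without product form.

We treat arbitrary dependence on the parameter. Our standing assumptions are that the state spaces are Polish, the weights satisfy $v_i\ge1$, and $V=\prod_i v_i$ is integrable under every $\Pi_\theta$. The results are the following.

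- We give a necessary and sufficient condition for $\Pi_\theta$ to be $n$ times differentiable on the tensor product of arbitrary Banach bases, and we prove the Leibniz formula (Theorem 5.1). For finite products the condition holds automatically whenever the factors are $n$ times differentiable.
- The same theorem gives the exact conditions for jointly continuous cost functions and for the norm topology. The three conditions differ even for Bernoulli factors.
- For continuous differentiability, the criteria involve only the factors and their derivatives (Theorem 5.2).
- We determine $\max_{j\le n}(\|\Pi_\theta^{(j)}\|_V/j!)^{1/j}$ up to constants that depend only on $\|\Pi_\theta\|_V$ (Theorem 5.3).
- We characterize analyticity of the product and find its exact radius of convergence (Theorem 6.1).

The chief obstacle is that the Leibniz series need not converge absolutely, so one cannot estimate it term by term. We complexify instead. The norm of a product of complex measures is the product of their norms, and this makes the formation of products an entire map on a suitable sequence space. Its derivative is bounded below on real sequences. Every order of differentiability then reduces to one linear convergence problem.

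After the notation of §2, the sequence space and the product map are constructed in §3, and the linear problem is solved in §4. Differentiability is the subject of §5, analyticity of §6, and the ruin problem of §7. Appendix A contains two scalar inequalities.

## 2. General notation

For a weight $v\ge1$, put $\|g\|_v=\sup|g|/v$ and $\|\lambda\|_v=\int v\,d|\lambda|$. Let $\mathscr M_v$ be the Banach space of complex Borel measures of finite $v$-norm, and write $\lambda(g)=\int g\,d\lambda$. The continuous and the bounded continuous real functions are denoted by $\mathscr C$ and $\mathscr C_B$. The members of a class $\mathscr D$ that have finite $v$-norm form $[\mathscr D]_v$.

For each $i\ge1$, let $\mathbb S_i$ be a Polish space and $v_i:\mathbb S_i\to[1,\infty)$ continuous. Let $(\mathscr D_i,v_i)$ be a *Banach base* in the sense of [6]. This means that $\mathscr D_i$ is a linear space of Borel functions containing $\mathscr C_B(\mathbb S_i)$ and that $[\mathscr D_i]_{v_i}$ is complete.

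Put $\mathbb S=\prod_i\mathbb S_i$ and $V(x)=\prod_iv_i(x_i)\in[1,\infty]$. Every measure in $\mathscr M_V$ is carried by $\{V<\infty\}$, and cost functions are considered on this set. We use three classes of them.

- $\mathscr G_0$ consists of the bounded continuous functions of finitely many coordinates.
- $\mathscr G_c$ is the closure of $[\mathscr C(\mathbb S)]_V$ in the $V$-norm. For unit weights it equals $\mathscr C_B(\mathbb S)$.
- $\mathscr G$ consists of the Borel functions of finite $V$-norm whose sections in the $i$th coordinate all belong to $\mathscr D_i$, for every $i$. This is the countable version of the tensor product in [6, §4.3].

Both $\mathscr G_c$ and $\mathscr G$ are Banach spaces containing $\mathscr G_0$. For $\mathscr G$, note that convergence in $V$-norm implies convergence of each section in $v_i$-norm.

**Definition 2.1.** We consider three *modes* of convergence of real measures.

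| Mode | On $\mathbb S$ | On $\mathbb S_i$ |
|---|---|---|
| continuous | against each $g\in\mathscr G_c$ | against each $g\in[\mathscr C]_{v_i}$ |
| tensor | against each $g\in\mathscr G$ | against each $g\in[\mathscr D_i]_{v_i}$ |
| strong | in $V$-norm | in $v_i$-norm |

Limits are required to have finite norm. A family is *$n$ times differentiable at $\theta$* in a mode if it is $n-1$ times differentiable near $\theta$ and the difference quotients of its $(n-1)$st derivative at $\theta$ converge in that mode.

The functions $V_N=\min(v_1\cdots v_N,N)$ belong to $\mathscr G_0$ and increase to $V$, and $\mathscr G_0$ is a dense lattice in $L^1(|\lambda|)$. Hence, for real $\lambda$,

$$\|\lambda\|_V=\sup\{\lambda(g):g\in\mathscr G_0,\ |g|\le V\}.\tag{2}$$

The analogous formula holds on each $\mathbb S_i$. By the Banach–Steinhaus theorem, as in [6, Lemma 4.1], a sequence that converges in any mode is norm bounded. In particular, differentiability at $\theta$ implies $\|\lambda_\tau-\lambda_\theta\|_V=O(|\tau-\theta|)$. Convergence on $\mathbb S$ also implies convergence of each marginal in the same mode.

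## 3. Normed spaces

In §§3–4 we fix probability measures $\mu_i$ on $\mathbb S_i$ and write

$$\Pi=\prod_i\mu_i,\qquad m_i=\mu_i(v_i),\qquad M=\|\Pi\|_V=\prod_im_i.$$

We assume that $M<\infty$.

### 3.1. Sequences of measures

For $a\in\mathbb C$ and $p\ge0$, let

$$\phi(a,p)=\sqrt{p^2+|a|^2}-p=\frac{|a|^2}{p+\sqrt{p^2+|a|^2}},$$

with $\phi(0,0)=0$. This function is convex in $a$. For $t\ge0$ it satisfies

$$(|a|-p)^+\le\phi(a,p)\le|a|,\qquad \min(t,t^2)\phi(a,p)\le\phi(ta,p)\le\max(t,t^2)\phi(a,p).\tag{3}$$

By a *sequence* we mean $\alpha=(\alpha_i)$ with $\alpha_i\in\mathscr M_{v_i}$ and $\alpha_i(\mathbb S_i)=0$. Replacing the entries with $i>N$ by zero gives $\alpha^{\le N}$, and we put $\alpha^{>N}=\alpha-\alpha^{\le N}$. Let $a_i$ and $p_i$ be densities of $\alpha_i$ and $\mu_i$ with respect to a common dominating measure, which we omit from integrals.

**Definition 3.1.** For a sequence $\alpha$ and an integer $K\ge1$, put

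$$\Phi_i(\alpha_i)=\int v_i\,\phi(a_i,p_i),\qquad \Phi(\alpha)=\sum_{i\ge1}\Phi_i(\alpha_i),$$

$$T_K(\alpha)=\sum_{i>K}\Phi_i(\alpha_i),\qquad U_K(\alpha)=\sum_{i>K}\int v_i\,(|a_i|-Kp_i)^+.$$

We write $\Phi(\alpha\mid\mu)$, and so on, to display the base measures.

These quantities do not depend on the dominating measures, and $U_K\le T_K$. The functional $\Phi$ counts small values of $a_i/p_i$ quadratically, and large values and singular mass linearly. Essentially the same functional appears in [1, Theorem 1.2].

For real $\alpha_i$ we have

$$\begin{aligned}\Phi_i(\alpha_i)&=\sup_f\Big[\alpha_i(f)-\mu_i\Big(v_i-\sqrt{v_i^2-f^2}\Big)\Big],\\ \int v_i(|a_i|-Kp_i)^+&=\sup_f\big[\alpha_i(f)-K\mu_i(|f|)\big],\end{aligned}\tag{4}$$

where $f\in\mathscr C_B(\mathbb S_i)$ and $|f|\le v_i$. For Borel $f$ this is pointwise maximization. Approximation almost everywhere and dominated convergence give the stated form.

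Let $E$ be the space of sequences with $\Phi(\alpha)<\infty$, with the Orlicz norm

$$\|\alpha\|_E=\inf\{t>0:\Phi(\alpha/t)\le1\}.$$

From (3) we get

$$\begin{gathered}\min(\|\alpha\|_E,\|\alpha\|_E^2)\le\Phi(\alpha)\le\max(\|\alpha\|_E,\|\alpha\|_E^2),\\ \frac{\sup_i\|\alpha_i\|_{v_i}}{1+M}\le\|\alpha\|_E\le\sum_i\|\alpha_i\|_{v_i}.\end{gathered}\tag{5}$$

These bounds and Fatou's lemma show that $E$ is a complex Banach space. Deleting entries does not increase the norm, and $\alpha^{\le N}\to\alpha$ for $\alpha\in E$. A sequence whose truncations are bounded in $E$ belongs to $E$.

Let $\Phi^0$ denote $\Phi$ with unit weights. If the $\alpha_i$ are the marginals of some $\lambda\in\mathscr M_V$, then $\sum_i(v_i-1)\le V$ and (3) give

$$\Phi(\alpha)\le\Phi^0(\alpha)+\sum_i|\alpha_i|(v_i-1)\le\Phi^0(\alpha)+\|\lambda\|_V.\tag{6}$$

### 3.2. The product map

For $\lambda\in\mathscr M_V$, let $Q_N\lambda$ be the product of $\prod_{i>N}\mu_i$ with the marginal of $\lambda$ on the first $N$ coordinates. Then $\|Q_N\lambda\|_V\le M\|\lambda\|_V$, and the measures $Q_N\lambda$ determine $\lambda$.

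We use two standard facts about maps between complex Banach spaces [10]. A continuous map that is holomorphic on every complex line is Fréchet holomorphic. If an entire map is bounded on bounded sets, then so are its derivatives, by Cauchy's estimates.

**Lemma 3.1.** *For every $\alpha\in E$, the limit*

$$P(\alpha)=\lim_{N\to\infty}\ \prod_{i\le N}(\mu_i+\alpha_i)\times\prod_{i>N}\mu_i$$

*exists in $V$-norm. The map $P:E\to\mathscr M_V$ is entire, and*

$$\|P(\alpha)\|_V\le M^2e^{3\Phi(\alpha)},\qquad Q_NP(\alpha)=P(\alpha^{\le N}).\tag{7}$$

*If the $\mu_i+\alpha_i$ are probability measures, then $P(\alpha)$ is their usual product.*

*Proof.* Lemma A.1 gives

$$\|\mu_i+\alpha_i\|_{v_i}\le m_i+|\alpha_i(v_i)|+2\Phi_i(\alpha_i).$$

Since $\alpha_i$ has mass zero, (3) gives $|\alpha_i(v_i)|=|\alpha_i(v_i-1)|\le m_i-1+\Phi_i(\alpha_i)$. Therefore

$$\|\mu_i+\alpha_i\|_{v_i}\le2m_i-1+3\Phi_i(\alpha_i)\le m_i^2e^{3\Phi_i(\alpha_i)}.$$

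The norm of a product is the product of the norms. Thus the partial products, which are continuous polynomials on $E$, satisfy the bound in (7). By Cauchy's estimates they are uniformly Lipschitz on bounded sets.

They converge on the dense set of finitely supported sequences. Hence they converge everywhere, uniformly on compact sets, and the limit is entire. The remaining statements follow by taking marginals, because each $\mu_i+\alpha_i$ has mass one. ∎

Put $L=DP(0)$. Then

$$L\alpha=\sum_iL_i\alpha,\qquad L_i\alpha=\alpha_i\times\prod_{j\ne i}\mu_j,$$

with every factor in its own coordinate. The series converges in norm, and the marginals of $L\alpha$ are the $\alpha_i$.

Without weights and singular parts, the next estimate follows, up to constants, from the Marcinkiewicz–Zygmund inequality and a theorem of Latała [9], as in [1]. We prove the general case directly.

**Lemma 3.2.** *For real $\alpha\in E$,*

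$$\tfrac1{11}\|\alpha\|_E\le\|L\alpha\|_V\le e^3M^2\|\alpha\|_E.$$

*Proof.* The upper bound is Cauchy's estimate applied to (7). For the lower bound we may take $\alpha$ finitely supported.

Suppose first that $\Phi^0(\alpha)=1/4$, and put $\varphi_i=\Phi_i^0(\alpha_i)$. With $\iota=\sqrt{-1}$, define

$$u_i=\frac{p_i-\iota a_i}{\sqrt{p_i^2+a_i^2}},\qquad \mu_i(u_i)=c_i-\iota s_i,$$

where $u_i=1$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $(1+\varphi_i)^{-1}\le c_i\le1$. Since $\int a_i=0$,

$$|s_i|=\bigg|\int a_i\Big(\frac{p_i}{\sqrt{p_i^2+a_i^2}}-1\Big)\bigg|\le\varphi_i.$$

Moreover, $(\mu_i+\iota\alpha_i)(u_i)=1+\varphi_i$. The unimodular function $u(x)=\prod_iu_i(x_i)$ therefore satisfies

$$\iota\,(L\alpha)(u)=\prod_j(c_j-\iota s_j)\cdot\sum_i\Big(\frac{1+\varphi_i}{c_i-\iota s_i}-1\Big).$$

The product has modulus at least $e^{-1/4}\ge3/4$. The real part of the $i$th summand is

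$$\frac{1+\varphi_i}{c_i+s_i^2/c_i}-1\ge\frac{1+\varphi_i}{1+5\varphi_i/16}-1\ge\frac{\varphi_i}2.$$

Hence $\|L\alpha\|_V\ge3/32>1/11$.

By scaling, $\|L\alpha\|_V\le1/11$ forces $\Phi^0(\alpha)<1/4$. Then (6) gives $\Phi(\alpha)<1$, so $\|\alpha\|_E\le1$. ∎

**Lemma 3.3.** *There is $\epsilon_0>0$, depending only on $M$, with the following properties.*

(a) *If $\|\alpha\|_E\le\epsilon_0$ and $\beta\in E$ is real, then $\|\beta\|_E\le22\|DP(\alpha)\beta\|_V$.*

(b) *If the $\nu_i$ are probability measures and $\epsilon=\|\prod_i\nu_i-\Pi\|_V\le\epsilon_0$, then $\nu-\mu\in E$ and $\|\nu-\mu\|_E\le22\epsilon$.*

Part (b) is a weighted local form of the lower bound in [1]. As there, the proof combines linearization with Kakutani's product formula for Hellinger integrals.

*Proof.* Part (a) follows from Lemma 3.2 and the Lipschitz continuity of $DP$ near zero.

For (b), assume $\epsilon\le1/9$. Let $q_i$ be the density of $\nu_i$, and put $h_i=1-\int\sqrt{p_iq_i}$. We have

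$$\phi(q-p,p)\le\frac{(q-p)^2}{\max(p,q)}\le4(\sqrt q-\sqrt p)^2,$$

so $\Phi^0(\nu-\mu)\le8\sum_ih_i$. Applying $\sqrt{pq}\ge\min(p,q)$ to finite products gives $\prod_{i\le N}(1-h_i)\ge1-\epsilon/2$. Thus $\sum_ih_i\le\epsilon$, and (6) yields $\Phi(\nu-\mu)\le9\epsilon$.

Consequently $x=\|\nu-\mu\|_E\le3\sqrt\epsilon$. Taylor's formula for $P$ gives $\epsilon\ge x/11-Cx^2$, with $C$ depending only on $M$. For small $\epsilon_0$, the right-hand side is at least $x/22$. ∎

## 4. Weak convergence of linearized products

We now decide when a family $L\alpha^\xi$ converges as $\xi\to0$. Consider the conditions

$$\limsup_{\xi\to0}\Phi(\alpha^\xi)<\infty,\tag{B}$$

$$\lim_{K\to\infty}\limsup_{\xi\to0}U_K(\alpha^\xi)=0,\tag{U}$$

$$\lim_{K\to\infty}\limsup_{\xi\to0}T_K(\alpha^\xi)=0.\tag{T}$$

They express boundedness, uniform integrability in remote coordinates, and smallness of the tails. Note that (T) implies (U).

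**Definition 4.1.** A family of sequences is *admissible* for the continuous mode if it satisfies (B), for the tensor mode if it satisfies (B) and (U), and for the strong mode if it satisfies (B) and (T).

**Theorem 4.1.** *Fix a mode, and let $\alpha^\xi\in E$ be real. Then $L\alpha^\xi$ converges if and only if the family is admissible and each $\alpha_i^\xi$ converges to some $\alpha_i$. In that case $\alpha\in E$, and the limit is $L\alpha$.*

*Proof.* Since $U_K$ and $T_K$ decrease in $K$, all conditions can be tested along sequences $\xi_r\to0$. Write $\alpha^r$ for $\alpha^{\xi_r}$.

*Step 1: Reduction to the limit zero.* Convergence of the entries and (B) are necessary, by §2 and Lemma 3.2. Assume both. By (4), $\Phi(\alpha)\le\liminf_r\Phi(\alpha^r)$, so $\alpha\in E$.

For $g\in\mathscr G_0$, we have $(L\beta)(g)=\sum_{i\le N}\beta_i(g_i)$ with some $N$ and $g_i\in\mathscr C_B$ that do not depend on $\beta$. Hence $L\alpha^r\to L\alpha$ on $\mathscr G_0$, and no other limit is possible. Subtracting $\alpha$ does not affect admissibility, because

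$$U_{2K}(\beta\pm\alpha)\le U_K(\beta)+T_K(\alpha),\qquad T_K(\beta\pm\alpha)\le2T_K(\beta)+2T_K(\alpha).$$

We may thus assume that $\alpha=0$ and $\Phi(\alpha^r)\le A$, where $A\ge1$.

The strong mode is now immediate. By Lemma 3.2, convergence means $\Phi(\alpha^r)\to0$. Given norm convergence of the entries, this is (T).

*Step 2: Sufficiency in the continuous mode.* We use Prokhorov's theorem for signed measures [2, Theorem 8.6.2]: if a sequence of signed Borel measures on a Polish space converges against $\mathscr C_B$, then its variations are uniformly tight. Thus the measures $v_i|\alpha_i^r|$, $r\ge1$, are uniformly tight for each $i$.

The measure $L\alpha^r-L_i\alpha^r$ has $\mu_i$ as a factor and has bounded norm. Therefore the $i$th marginal of $V|L\alpha^r|$ is at most $C(v_i|\alpha_i^r|+v_i\mu_i)$, with $C$ independent of $r$. Given $\epsilon>0$, we can consequently choose a product $H$ of compact sets such that

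$$\sup_r\int_{\mathbb S\setminus H}V\,d|L\alpha^r|\le\epsilon.$$

Let $g\in\mathscr C(\mathbb S)$ with $|g|\le V$. By compactness, $|g|<2V_N$ on $H$ for some $N$. The Stone–Weierstrass theorem, followed by truncation at $\pm2V_N$, gives $g_0\in\mathscr G_0$ with $|g_0|\le2V$ everywhere and $|g-g_0|\le\epsilon$ on $H$. Then

$$|(L\alpha^r)(g-g_0)|\le\epsilon\|L\alpha^r\|_V+3\epsilon.$$

Hence $(L\alpha^r)(g)\to0$. Norm boundedness extends this to $\mathscr G_c$.

*Step 3: Sufficiency in the tensor mode.* Assume (U), and let $g\in\mathscr G$ with $|g|\le V$. For fixed $i$, integrate first in the $i$th coordinate. The inner integrals tend to zero and are bounded by $\sup_r\|\alpha_i^r\|_{v_i}\prod_{j\ne i}v_j$. Dominated convergence gives

$$(L_i\alpha^r)(g)\to0.\tag{8}$$

Fix $K\le N$. Let $g_N$ be obtained by integrating out the coordinates beyond $N$ under $\Pi$, and put $h=g-g_N$. Then $|h|\le2MV$, and $(L_i\alpha^r)(g)=(L_i\alpha^r)(h)$ for $i>N$. By martingale convergence, $\Pi(|h|)\to0$ as $N\to\infty$.

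Write $\alpha_i^r=b_i\mu_i+\sigma_i$, where $b_i$ is the density ratio $a_i^r/p_i$ truncated at $\pm K$. Then $|\sigma_i|$ has density $(|a_i^r|-Kp_i)^+$. The total contribution of the $\sigma_i$ with $i>N$ is therefore at most $2M^2U_K(\alpha^r)$ in modulus.

For the remaining part, put $B=\sum_{N<i\le N'}b_i(x_i)$. We use $b_i^2\le(K+2)\phi(b_i,1)$ and $\mu_i(b_i)=-\sigma_i(\mathbb S_i)$ to get

$$\mu_i(v_ib_i^2)\le(K+2)\Phi_i(\alpha_i^r),\qquad|\mu_i(v_ib_i)|\le K(m_i-1)+\Phi_i(\alpha_i^r).$$

Under the probability measure $V\Pi/M$, the coordinates are independent with laws $v_i\mu_i/m_i$. Computing the mean and variance of $B$ gives

$$\Pi(VB^2)\le M\big[(KM+A)^2+(K+2)A\big]=:C_K.$$

By the Cauchy–Schwarz inequality,

$$|\Pi(hB)|^2\le\Pi(h^2/V)\,\Pi(VB^2)\le2MC_K\,\Pi(|h|).$$

Let $N'\to\infty$ and use (8) for $i\le N$. This yields

$$\limsup_r|(L\alpha^r)(g)|\le2M^2\limsup_rU_K(\alpha^r)+\big(2MC_K\Pi(|h|)\big)^{1/2}.$$

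Now let $N\to\infty$, and then $K\to\infty$.

*Step 4: Necessity of* (U). We use a gliding hump, as in the classical proofs of the Dunford–Pettis theorem. Here the test function must have continuous sections.

Suppose that $\limsup_rU_K(\alpha^r)>\epsilon$ for all $K$, where $0<\epsilon<1$, and put $\eta=\epsilon/(8A)$. We construct increasing integers $r_k$ and $K_k$, with $K_k\ge1+2^kA/\eta$, and functions $f_i\in\mathscr C_B(\mathbb S_i)$ with $|f_i|\le v_i$. Write $h_i=|f_i|/v_i$ and $I_k=\{i:K_k<i\le K_{k+1}\}$.

Start with $f_i=0$ for $i\le K_1$. Given $K_k$ and the $f_i$ with $i\le K_k$, choose $r_k$ so that $\beta=\alpha^{r_k}$ satisfies

$$U_{K_k}(\beta)>\epsilon,\qquad\sum_{i\le K_k}\big(|\beta_i(f_i)|+|\beta_i(h_i)|\big)\le\frac1k.\tag{9}$$

By (4), we can next choose $K_{k+1}$ and the $f_i$ with $i\in I_k$ so that

$$\sum_{i\in I_k}\big(\beta_i(f_i)-K_k\mu_i(|f_i|)\big)>\epsilon,\qquad\|L\beta^{>K_{k+1}}\|_V\le\frac1k.\tag{10}$$

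By (3), $|\beta_i|(|f_i|)\le\mu_i(|f_i|)+\Phi_i(\beta_i)$. Together with (10), this gives

$$\sum_{i\in I_k}\mu_i(|f_i|)\le\frac A{K_k-1}\le2^{-k}\eta,\qquad\sum_{i\in I_k}|\beta_i|(|f_i|)\le2A.\tag{11}$$

Define

$$g(x)=\sum_if_i(x_i)\prod_{j\ne i}\big(1-h_j(x_j)\big).$$

Since $\sum_ih_i\prod_{j<i}(1-h_j)\le1$, the series converges absolutely on $\{V<\infty\}$, and $|g|\le V$. Each section of $g$ in the $i$th coordinate is a linear combination of $f_i$ and $1-h_i$. Hence $g\in\mathscr G$.

Integrating out the other coordinates and using (11), we find

$$(L_i\beta)(g)=c_i\beta_i(f_i)-d_i\beta_i(h_i),$$

where

$$c_i=\prod_{j\ne i}(1-\mu_j(h_j))\in[1-\eta,1],\qquad|d_i|\le\sum_j\mu_j(|f_j|)\le\eta.$$

Now (9)–(11) give

$$(L\alpha^{r_k})(g)\ge\epsilon-4A\eta-\frac2k=\frac\epsilon2-\frac2k.$$

Thus $L\alpha^r$ does not converge to zero in the tensor mode. ∎

## 5. Differentiability of countable products

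Let $\Theta$ be an open interval, and let $\Pi_\tau$, $\tau\in\Theta$, be as in (1). Throughout §§5–6 we assume

$$\|\Pi_\tau\|_V=\prod_i\mu_{i,\tau}(v_i)<\infty\qquad(\tau\in\Theta).$$

When a point $\theta$ is fixed, the objects of §§3–4 refer to the base measures $\mu_{i,\theta}$. Write $\mu_\tau^{(k)}=(\mu_{i,\tau}^{(k)})_i$ and

$$\Delta_\xi^k=\frac{\mu_{\theta+\xi}^{(k-1)}-\mu_\theta^{(k-1)}}{\xi}\qquad(k\ge1).$$

### 5.1. The product rule

The following is our main result.

**Theorem 5.1.** *Fix a mode, $n\ge1$, and $\theta\in\Theta$. If $n\ge2$, assume that the product is $n-1$ times differentiable near $\theta$. Then the following are equivalent.*

(i) *The product is $n$ times differentiable at $\theta$.*

(ii) *Every factor is $n$ times differentiable at $\theta$, and the family $\Delta_\xi^n$ is admissible.*

*In that case $\mu_\theta^{(k)}\in E$ for $1\le k\le n$, and*

$$\Pi_\theta^{(n)}=\lim_{N\to\infty}\ \sum_{j_1+\dots+j_N=n}\binom n{j_1,\dots,j_N}\ \prod_{i\le N}\mu_{i,\theta}^{(j_i)}\times\prod_{i>N}\mu_{i,\theta}\tag{12}$$

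*in $V$-norm. Consequently, the product is $n$ times differentiable on $\Theta$ if and only if all factors are and $\Delta_\xi^1,\dots,\Delta_\xi^n$ are admissible at every point.*

The proof needs some preparation. For $\beta^0,\dots,\beta^k\in E$, put

$$F_k(\beta^0,\dots,\beta^k)=\frac{d^k}{dz^k}\bigg|_{z=0}P\Big(\sum_{l=0}^k\frac{z^l}{l!}\beta^l\Big).$$

By Cauchy's formula, $F_k$ is entire and bounded on bounded sets. For $k\ge1$, the chain rule gives

$$F_k(\beta^0,\dots,\beta^k)=DF_{k-1}(\beta^0,\dots,\beta^{k-1})(\beta^1,\dots,\beta^k),\tag{13}$$

$$F_k(\beta^0,\dots,\beta^k)=DP(\beta^0)\beta^k+F_k(\beta^0,\dots,\beta^{k-1},0).\tag{14}$$

Put $\gamma_\tau=\mu_\tau-\mu_\theta$ and $Z_k(\tau)=(\gamma_\tau,\mu_\tau',\dots,\mu_\tau^{(k)})$. All $O$-terms below refer to norms.

**Lemma 5.1.** *Let all factors be $k\ge1$ times differentiable, in some mode, on the closed interval $I$ with endpoints $\theta$ and $\theta+\xi$. Let $\Psi$ be one of $\Phi$, $T_K$, $U_K$, or $\|\cdot-\beta\|_E$ with real $\beta\in E$. Then*

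$$\Psi(\Delta_\xi^k)\le\sup_{\tau\in I}\Psi(\mu_\tau^{(k)}).$$

*Proof.* By (4), each of $T_K$, $U_K$ and $\Phi((\cdot-\beta)/t)$ is a supremum of functionals of the form $\alpha\mapsto\sum_{i\le N}\alpha_i(f_i)-c$, with $f_i\in\mathscr C_B$. Apply the scalar mean value theorem to each of these. The assertion for the norm then follows from its definition. ∎

**Lemma 5.2.** *Let the product be $k\ge1$ times differentiable near $\theta$, in some mode. For $\tau$ near $\theta$, we have $Z_k(\tau)\in E^{k+1}$ and $\Pi_\tau^{(k)}=F_k(Z_k(\tau))$. Moreover,*

$$Z_{k-1}(\tau)-Z_{k-1}(\theta)=O(|\tau-\theta|),\tag{15}$$

$$\Pi_\tau^{(k)}-\Pi_\theta^{(k)}=DP(\gamma_\tau)\big(\mu_\tau^{(k)}-\mu_\theta^{(k)}\big)+O(|\tau-\theta|).\tag{16}$$

*Proof.* We use induction on $k$. By §2, $\Pi_\tau^{(k-1)}-\Pi_\theta^{(k-1)}=O(|\tau-\theta|)$. For $k=1$, Lemma 3.3(b) gives $\gamma_\tau\in E$ and (15). For $k\ge2$, we obtain (15) from the induction hypothesis and Lemma 3.3(a).

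Testing against products of $N$ bounded continuous functions and using the scalar Leibniz rule, we get

$$Q_N\Pi_\tau^{(k)}=F_k\big(Z_k(\tau)^{\le N}\big).$$

The left-hand side is bounded in $N$. By (14) and Lemma 3.3(a), so are the truncations of $\mu_\tau^{(k)}$. Hence $\mu_\tau^{(k)}\in E$.

By (7), the right-hand side equals $Q_NF_k(Z_k(\tau))$. Thus $\Pi_\tau^{(k)}=F_k(Z_k(\tau))$. Finally, (15) gives

$$F_k\big(Z_{k-1}(\tau),\mu_\theta^{(k)}\big)=\Pi_\theta^{(k)}+O(|\tau-\theta|),$$

and (16) follows from (14). ∎

*Proof of Theorem 5.1.* We first claim that each of (i) and (ii) implies, for $\tau$ near $\theta$,

$$Z_{n-1}(\tau)-Z_{n-1}(\theta)=O(|\tau-\theta|)\ \text{ in }E^n,\qquad\Pi_\tau^{(n-1)}=F_{n-1}(Z_{n-1}(\tau)).\tag{17}$$

For $n=1$, the estimate follows from Lemma 3.3(b) under (i) and from (B) under (ii). The identity is then part of Lemma 3.1. For $n\ge2$, Lemma 5.2 with $k=n-1$ gives everything except the estimate for the last component. Under (i), this estimate follows from (16) and Lemma 3.3(a). Under (ii), it is (B).

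By (17) and Lemma 5.1, $\Delta_\xi^k=\mu_\theta^{(k)}+O(|\xi|)$ for $k<n$. Taylor's formula for $F_{n-1}$, followed by (13) and (14), gives

$$\begin{aligned}\frac{\Pi_{\theta+\xi}^{(n-1)}-\Pi_\theta^{(n-1)}}\xi&=DF_{n-1}(Z_{n-1}(\theta))\big(\Delta_\xi^1,\dots,\Delta_\xi^n\big)+O(|\xi|)\\&=F_n\big(Z_{n-1}(\theta),\Delta_\xi^n\big)+O(|\xi|)\\&=L\Delta_\xi^n+F_n\big(Z_{n-1}(\theta),0\big)+O(|\xi|).\end{aligned}$$

The middle term of the last line does not depend on $\xi$. Theorem 4.1 therefore shows that (i) and (ii) are equivalent.

It also gives $\mu_\theta^{(n)}\in E$ and $\Pi_\theta^{(n)}=F_n(Z_n(\theta))$. By continuity, this is the norm limit of $F_n(Z_n(\theta)^{\le N})$, which is (12). The last assertion follows by induction on $n$. ∎

**Remark 5.1.** Suppose that only finitely many factors depend on the parameter and that these are $n$ times differentiable. Then (U) and (T) hold trivially, and (B) follows from the Banach–Steinhaus theorem. This recovers [6, Theorems 6.1–6.3] for weights bounded away from zero.

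Finitely many differentiable factors with arbitrary weights $v\ge0$ can be attached afterwards. As in [6], the increment of a product of two differentiable signed families consists of two one-factor increments and a term of norm $O(\xi^2)$. The one-factor increments are handled as in (8). We claim no converse for such weights.

**Example 5.1.** The three criteria are different. Take $\mathbb S_i=\{0,1\}$, $v_i=1$ and $\theta=0$. Let $\psi$ be smooth and nonnegative, with support in $[1,2]$ and maximum one. Put $e_i(\tau)=\tau\psi(2^{i+1}\tau)$.

Let the success probabilities be either $e_i(\tau)$ or $1/2+e_i(\tau)$. In both cases the entries of $\Delta_\xi^1$ are $\psi(2^{i+1}\xi)(\delta_1-\delta_0)$. At most one entry is nonzero, so (B) holds.

In the first case $\limsup_\xi U_K(\Delta^1_\xi)=1$ for all $K$. The product is differentiable at zero in the continuous mode but not in the tensor mode. In the second case $U_K(\Delta^1_\xi)=0$ for $K\ge2$, while (T) fails. The product is differentiable at zero in the tensor mode but not strongly.

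### 5.2. Continuous differentiability

If the $n$th derivative is required to be continuous in the chosen mode, the difference quotients can be removed from the criterion.

**Theorem 5.2.** *Fix a mode and $n\ge1$. The product is $n$ times continuously differentiable on $\Theta$ if and only if the following hold.*

(a) *Every factor is $n$ times continuously differentiable on $\Theta$.*

(b) *The functions $\prod_i\mu_{i,\tau}(v_i)$ and $\Phi(\mu_\tau^{(k)}\mid\mu_\tau)$, $1\le k\le n$, are locally bounded in $\tau$.*

(c) *In the tensor mode, $U_K(\mu_\tau^{(n)}\mid\mu_\tau)\to0$ locally uniformly as $K\to\infty$. In the strong mode, the same holds for $T_K$. In the continuous mode, nothing further is required.*

*Proof.* Fix $\theta$. We first show that either side of the equivalence makes $\Pi_\tau$ norm continuous at $\theta$. This is clear if the product is differentiable.

Under (a) and (b), let $g\in\mathscr G_0$ with $|g|\le V$. The finite product rule of Remark 5.1 and Lemma 3.2, applied at $\tau$, give

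$$\Big|\frac d{d\tau}\Pi_\tau(g)\Big|\le e^3\|\Pi_\tau\|_V^2\max\big(1,\Phi(\mu_\tau'\mid\mu_\tau)\big).$$

Norm continuity follows from (2). In both cases, Lemma 3.3(b) shows that $\omega_\tau:=5\Phi(\gamma_\tau\mid\mu_\theta)\to0$ as $\tau\to\theta$.

Next we compare base measures. The function $\phi(a,\cdot)$ is nonincreasing and 1-Lipschitz, and $\phi(a,p/2)\le2\phi(a,p)$. Hence

$$\phi(a,q)\le2\phi(a,p)+(p/2-q)^+.$$

We also have

$$(|a|-2Kq)^+\le(|a|-Kp)^++2K(p/2-q)^+,$$

$$(p/2-q)^++(q/2-p)^+\le5\phi(q-p,p).$$

The last inequality follows from $\phi(p/2,p)\ge p/9$ if $q\le p/2$, and from (3) if $q\ge2p$. Therefore, for $\Psi=\Phi$ or $\Psi=T_K$,

$$\Psi(\alpha\mid\mu_\tau)\le2\Psi(\alpha\mid\mu_\theta)+\omega_\tau,\qquad U_{2K}(\alpha\mid\mu_\tau)\le U_K(\alpha\mid\mu_\theta)+2K\omega_\tau.$$

The same bounds hold with the two bases exchanged. Given norm continuity, compactness and monotonicity in $K$ now show that (b) and (c) are equivalent to the following statement at every $\theta$.

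$(*)$ *The sequences $\mu_\tau^{(k)}$, $1\le k\le n$, are bounded in $E$ near $\theta$, and the family $\mu_{\theta+\xi}^{(n)}$ is admissible.*

Suppose that the product is $n$ times continuously differentiable. Then (a) holds, and $\Pi_\tau^{(n)}$ is norm bounded near $\theta$. Lemmas 5.2 and 3.3(a) give the boundedness in $(*)$. Thus (16) becomes

$$\Pi_\tau^{(n)}-\Pi_\theta^{(n)}=L\big(\mu_\tau^{(n)}-\mu_\theta^{(n)}\big)+O(|\tau-\theta|).\tag{18}$$

Theorem 4.1 gives the admissibility in $(*)$.

Conversely, assume (a) and $(*)$. By Lemma 5.1, $\Delta_\xi^n$ is admissible, and $\Delta_\xi^k$ is bounded in $E$ for every $k\le n$. For $k<n$, boundedness of $\Delta_\xi^{k+1}$ gives $\mu_\tau^{(k)}\to\mu_\theta^{(k)}$ in $E$. By Lemma 5.1 again, $\Delta_\xi^k$ converges in $E$ and is therefore admissible.

Theorem 5.1 shows that the product is $n$ times differentiable on $\Theta$. Then (18) holds, and Theorem 4.1 gives continuity of the $n$th derivative. ∎

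**Example 5.2.** Take Bernoulli factors with unit weights and success probabilities $\pi_i(\tau)=1/2+i^{-s}\sin(i\tau)/4$, where $s>0$ and $\Theta=\mathbb R$. The $i$th term of $\Phi(\mu_\tau^{(k)}\mid\mu_\tau)$ is comparable to $\min(x,x^2)$, with $x=|\pi_i^{(k)}(\tau)|$.

If $s>n+1/2$, these series converge uniformly for $k\le n$. Otherwise the series for $k=n$ has infinite integral over a period. So, in every mode, the product is $n$ times continuously differentiable exactly when $s>n+1/2$, although all factors are entire.

### 5.3. A note on the size of the derivatives

The product map also yields bounds that depend neither on the order nor on the number of factors.

**Theorem 5.3.** *Let the product be $n$ times differentiable at $\theta$, in some mode, and put*

$$x=\max_{1\le j\le n}\Big(\frac{\|\mu_\theta^{(j)}\|_E}{j!}\Big)^{1/j},\qquad y=\max_{1\le j\le n}\Big(\frac{\|\Pi_\theta^{(j)}\|_V}{j!}\Big)^{1/j}.$$

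*Then $x/C_M\le y\le C_Mx$, where $C_M$ depends only on $M=\|\Pi_\theta\|_V$.*

*Proof.* We may assume $x>0$. Put $x_j=\|\mu_\theta^{(j)}\|_E/j!$ and $y_j=\|\Pi_\theta^{(j)}\|_V/j!$. For $j\le n$, the measure $\Pi_\theta^{(j)}/j!$ is the $j$th Taylor coefficient of

$$z\mapsto P\Big(\sum_{l=1}^nz^l\mu_\theta^{(l)}/l!\Big).$$

On the circle $|z|=1/(2x)$, the argument of $P$ has norm at most one. Cauchy's estimate gives $y_j\le e^3M^2(2x)^j$, so $y\le2e^3M^2x$.

For the converse, put $C=e^4M^2$. Polarization costs a factor of at most $m^m/m!\le e^m$, so the $m$-linear map $D^mP(0)/m!$ has norm at most $C^m$. Isolating the linear term and using Lemma 3.2, we get

$$x_j\le11\Big(y_j+\sum_{m\ge2}C^m\sum_{\substack{j_1+\dots+j_m=j\\ j_l\ge1}}x_{j_1}\cdots x_{j_m}\Big).$$

Let $s=1/(44C^2)$, and let $t>0$ satisfy $yt\le s/44$. The sums $s_j=\sum_{l=1}^jx_lt^l$ satisfy

$$s_j\le11\sum_{l\ge1}(yt)^l+11\sum_{m\ge2}(Cs_{j-1})^m.$$

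If $s_{j-1}\le s$, both terms are at most $s/2$. By induction $s_n\le s\le1$, so $x\le1/t$. Hence $x\le44y/s$. ∎

For illustration, take $k$ copies of one $n$ times differentiable factor with unit weight. Suppose that $\mu_{1,\theta}'=\ell\mu_{1,\theta}$ with $0<I=\mu_{1,\theta}(\ell^2)<\infty$. Then $x_1\le\sqrt{kI/2}$, and $x_j=O(k)$ for $j\ge2$. Thus $\Pi_\theta^{(n)}$ has total variation $O(k^{n/2})$, with no moment assumption on the higher derivatives. The normalizing constant of the representation in [6, Corollary 6.1] is of order $k^n$.

## 6. Weak analyticity

A family is *analytic at $\theta$* if its Taylor series at $\theta$ converges to it on a neighborhood of $\theta$. Convergence in any mode makes the terms of the series norm bounded, so the series converges in norm on smaller intervals (compare [6, Theorem 7.2]). The notion is therefore the same in all three modes.

The radius of convergence $R$ of the product is given by

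$$1/R=\limsup_{k\to\infty}\big(\|\Pi_\theta^{(k)}\|_V/k!\big)^{1/k}.$$

By the Banach–Steinhaus theorem, $R$ is the largest radius within which the Taylor series of $J_g$ converges for all $g\in\mathscr G$. If all factors are analytic at $\theta$, define

$$1/\rho=\limsup_{k\to\infty}\big(\|\mu_\theta^{(k)}\|_E/k!\big)^{1/k},$$

with $\rho=0$ if $\mu_\theta^{(k)}\notin E$ for some $k\ge1$.

**Theorem 6.1.** *The product is analytic at $\theta$ if and only if the factors are represented by their Taylor series on a common neighborhood of $\theta$ and $\rho>0$. In that case $R=\rho$.*

*Proof.* Assume the conditions on the factors. The series $\gamma(z)=\sum_{k\ge1}z^k\mu_\theta^{(k)}/k!$ defines a holomorphic map from the disc $|z|<\rho$ into $E$. By Lemma 3.1, $P(\gamma(z))$ is holomorphic on this disc and equals $\Pi_{\theta+z}$ for small real $z$. Thus the product is analytic, and $R\ge\rho$.

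Conversely, let the product be analytic. Let $\widehat\Pi(z)$, $|z|<R$, be the sum of its Taylor series. Its marginals are

$$\widehat\mu_i(z)=\sum_{k\ge0}z^k\mu_{i,\theta}^{(k)}/k!,$$

and they represent the factors on a common neighborhood. By the identity theorem, each $\widehat\mu_i(z)$ has mass one, and the marginal of $\widehat\Pi(z)$ on the first $N$ coordinates is $\prod_{i\le N}\widehat\mu_i(z)$.

Fix $0<t<R$, and put $A=\max_{|z|=t}\|\widehat\Pi(z)\|_V\ge1$. Every $\widehat\mu_i(z)$ has norm at least one. For $|z|=t$ we therefore have

$$\sum_{i\le N}\big(\|\widehat\mu_i(z)\|_{v_i}-1\big)\le\prod_{i\le N}\|\widehat\mu_i(z)\|_{v_i}\le A.\tag{19}$$

For fixed $i$, take densities of the measures $t^k\mu_{i,\theta}^{(k)}/k!$, $k\ge0$, with respect to one dominating measure. They are absolutely summable almost everywhere. Apply Lemma A.2 pointwise, multiply by $v_i$, and integrate. For $k\ge1$ this gives

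$$m_i+\Phi_i\Big(\frac{t^k\mu_{i,\theta}^{(k)}}{2\,k!}\Big)\le\frac1{2\pi}\int_0^{2\pi}\|\widehat\mu_i(te^{\iota s})\|_{v_i}\,ds.$$

Since $m_i\ge1$, summation and (19) yield $\Phi\big(t^k\mu_\theta^{(k)}/(2\,k!)\big)\le A$. By (5),

$$\|\mu_\theta^{(k)}\|_E/k!\le2At^{-k}.$$

Hence $\rho\ge t$. Letting $t\uparrow R$ finishes the proof. ∎

For a finite product, (5) shows that $\rho$ is the smallest of the radii of the factors, which is the bound in [6, Theorem 7.4]. For a countable product, $\rho$ can be smaller than their infimum. Bernoulli factors with unit weights and success probabilities $1/2+\tau^i/4$, $|\tau|<1$, are polynomials, yet their product has radius one at $\theta=0$.

## 7. Application to a ruin problem

We consider the insurance model of [6, §8.1] over an infinite horizon. The initial capital is $u\ge0$ and the premium rate is $c>0$. The interarrival times $X_i$ are i.i.d. exponential. The claims are independent of each other and of the arrivals.

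The law of the $i$th claim has parameter $1+\varepsilon_i\tau$, where $|\tau|<1$, $0\le\varepsilon_i\le1$, and not all $\varepsilon_i$ vanish. Thus $\varepsilon_i$ measures how strongly a shock of size $\tau$ affects the $i$th claim. The probability of eventual ruin is $J_g(\tau)$, with

$$g(y)=\mathbb P\Big(\sum_{i\le n}(y_i-cX_i)>u\text{ for some }n\Big).$$

Take $\mathbb S_i=[0,\infty)$, $v_i=1$ and $\mathscr D_i=\mathscr C$. The law of $y_i-cX_i$ is continuous in $y_i$ in total variation, so $g\in\mathscr G$. However, $g$ is not jointly continuous: $g(0)=0$, whereas $g(y)=1$ whenever $y_i\to\infty$. The tensor mode is therefore the relevant one.

**Example 7.1 (Pareto claims).** Let the claims be Pareto distributed with index $b>0$ and scale $1+\varepsilon_i\tau$. By [6, §5.2],

$$\mu_{i,\tau}'=\kappa_i(\mu_{i,\tau}-\delta_{1+\varepsilon_i\tau}),\qquad\kappa_i=\frac{b\varepsilon_i}{1+\varepsilon_i\tau}.$$

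The $i$th term of $\Phi(\mu_\tau'\mid\mu_\tau)$ lies between $\kappa_i$ and $2\kappa_i$. By Theorems 5.1 and 5.2, the product is differentiable in the tensor mode if and only if $\sum_i\varepsilon_i<\infty$. In that case

$$J_g'(\tau)=\sum_i\kappa_i\,\mathbb P_\tau(\mathfrak R\setminus\mathfrak R^i).$$

Here $\mathfrak R$ is the event of ruin, and $\mathfrak R^i$ is the event of ruin after the $i$th claim has been lowered to $1+\varepsilon_i\tau$.

**Example 7.2 (Exponential claims).** Let the claims be exponential with rate $1+\varepsilon_i\tau$. Then $\mu_{i,0}'(dy)=\varepsilon_i(1-y)e^{-y}\,dy$, and $\Phi_i(\mu_{i,0}')$ is comparable to $\varepsilon_i^2$. Differentiability of the product at zero therefore requires $\sum_i\varepsilon_i^2<\infty$.

This condition already implies analyticity. If $\Gamma_k$ is the gamma law with shape $k$ and rate one, then

$$\frac{\mu_{i,0}^{(k)}}{k!}=(-\varepsilon_i)^k(\Gamma_{k+1}-\Gamma_k),\qquad\|\Gamma_{k+1}-\Gamma_k\|_1=\frac{2k^ke^{-k}}{k!}.$$

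By (5) and Theorem 6.1, the product is analytic at zero with radius exactly $1/\max_i\varepsilon_i$. In particular, the ruin probability is analytic at zero. For $\varepsilon_i=1/i$, this holds although the norms of the terms in the first-order product rule have infinite sum.

## Appendix A. Two scalar inequalities

**Lemma A.1.** *For $p\ge0$ and $a\in\mathbb C$, we have $|p+a|\le p+\operatorname{Re}a+2\phi(a,p)$.*

*Proof.* The case $p=0$ is clear. For $p>0$,

$$|p+a|-p-\operatorname{Re}a=\frac{|a|^2-(|p+a|-p)^2}{2p}.$$

If $|a|\le2p$, this is at most $|a|^2/(2p)\le2\phi(a,p)$. Otherwise $|p+a|-p\ge|a|-2p>0$, and the expression is at most $2(|a|-p)\le2\phi(a,p)$. ∎

The second inequality is a form of the complex uniform convexity studied by Globevnik [5] and Davis et al. [4]. We include a short proof.

**Lemma A.2.** *Let $f(w)=\sum_{k\ge0}f_kw^k$ have absolutely summable complex coefficients. Then, for $k\ge1$,*

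$$\sqrt{|f_0|^2+|f_k|^2/4}\le\frac1{2\pi}\int_0^{2\pi}|f(e^{\iota s})|\,ds.$$

*Proof.* Averaging $f(\zeta w)$ over the $k$th roots of unity $\zeta$ does not increase the right-hand side, and reduces the claim to $k=1$. By rotations we may assume $f_0,f_1\ge0$.

For $0\le b<1$, the function $B(w)=(b+w)/(1+bw)$ has modulus one on the unit circle. The right-hand side is therefore at least the coefficient of $w$ in $fB$, which is $(1-b^2)f_0+bf_1$.

If $f_1<2f_0$, take $b=f_1/(2f_0)$ to obtain $f_0+f_1^2/(4f_0)$. Otherwise let $b\uparrow1$ to obtain $f_1$. In each case the value is at least $\sqrt{f_0^2+f_1^2/4}$. ∎
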